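# A Converse to the Minimax Theorem for Nondegenerate Classes of Abstract Affine Functions of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask for which classes $\Phi$ of real-valued abstract affine functions von Neumann's minimax theorem holds, when mixed strategies are defined by pointwise betweenness inside $\Phi$ and its dual class. We give the answer for classes which are nondegenerate (two elements never touch without crossing) and have dimension at least three, finite or infinite. No topology and no linear structure are assumed. The minimax theorem holds for all finite games if and only if it holds for $2\times2$ games, and if and only if $\Phi$ has a linear model. In such a model the graphs are convex pieces of hyperplanes, and the addition of constants is a one-parameter group of projective maps. In finite dimension $n\ge3$ it follows that $\Phi$ is given, in suitable coordinates and after subtracting one of its members, by a real-analytic coupling on $\mathbb R^n\times\mathbb R^n$ with convex domain. For nondegenerate classes satisfying the minimax theorem, we also obtain a minimax criterion for extended real-valued $\Phi$-convex–$\Psi$-concave functions.

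**Keywords** Abstract convexity · Minimax theorems · Mixed strategies · Ordered geometry

**Mathematics Subject Classification** 49K35 · 52A01 · 51G05 · 91A05

## 1 Introduction

Abstract convexity replaces the affine functions by a class $\Phi$ of functions on a set $X$ which is stable by adding constants [1, 2]. One of its aims is to obtain minimax and duality theorems without linear or topological structure. Syga [3] characterized the minimax equality for extended real-valued functions which are $\Phi$-convex in one variable and concave in the other; see also [4]. The key lemma of [3] produces a convex combination of two members of $\Phi$. This combination need not belong to $\Phi$, and ordinary concavity in the second variable is used to absorb it. As noted in [3], concavity cannot simply be replaced by abstract concavity. Other extensions of von Neumann's theorem [5] start from convex sets or from connectedness assumptions [6–8].

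We study the converse question: if a minimax theorem holds *inside* $\Phi$, what must $\Phi$ look like? We call a member of $\Phi$ a mixture of two others if it is their convex combination with a weight that may depend on the point. Mixtures of points are defined dually. Theorem 5.1 concerns nondegenerate classes of dimension at least three, possibly infinite. It shows that all $2\times2$ games have saddle points in mixtures exactly when $\Phi$ comes from a real vector space and a one-parameter group of projective maps. In finite dimension, analyticity follows as well (Theorem 5.2). The characterization fails in dimension one, and we do not decide dimension two.

The closest earlier results concern smooth costs in optimal transport. There the existence of mixtures corresponds to Loeper's maximum principle [9] for both $c$ and $-c$, that is, to the vanishing of the Ma–Trudinger–Wang tensor on orthogonal pairs. Synthetic forms of that principle are discussed in [10]. Nguyen [11] determined such costs of the form $u(\langle x,p\rangle)$. A smooth, local, finite-dimensional counterpart of our models appears in the classification of special symplectic connections by Cahen and Schwachhöfer [12]. The classifications in [11, 12] start from a manifold and a curvature tensor, and we have neither. We use sign arguments familiar from oriented matroids [13] to linearize each graph by the Cantwell–Kay embedding theorem [14]. We then glue the resulting vector spaces and obtain the group from a Pexider equation.

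## 2 Preliminaries

Let $X$ be a nonempty set and let $\Phi$ be a nonempty class of functions $X\to\mathbb R$, stable by adding constants. For $z=(x,r)\in X\times\mathbb R$ put $\varphi(z):=\varphi(x)+r$ and $z+t:=(x,r+t)$. We identify two pairs if each $\varphi\in\Phi$ takes the same value at both. The resulting set $Z$ is the *dual class*. Thus $\Phi$ is a set of functions on $Z$, $Z$ is a set of functions on $\Phi$, and
$$(\varphi+t)(z)=\varphi(z+t)=\varphi(z)+t .$$
For $\varphi\in\Phi$ and $S\subset Z$ let
$$Z_\varphi:=\{z\in Z:\varphi(z)=0\},\qquad \Phi_S:=\{\varphi\in\Phi:\varphi=0\text{ on }S\}.$$
We write $\Phi_z$ and $\Phi_{z,w}$ for $S=\{z\}$ and $S=\{z,w\}$. The set $Z_\varphi$ is the graph of $-\varphi$, and it meets each orbit $z+\mathbb R$ exactly once. Points lying in one $Z_\varphi$ are called *coplanar*.

**Definition 2.1** Two functions *cross* if their difference takes both signs. The class $\Phi$ is *nondegenerate* if any two distinct elements of $\Phi$ which agree somewhere cross, and the same holds in $Z$.

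For $\Phi=\{c(\cdot,p)+s\}$ this says that no nonconstant difference $c(\cdot,p)-c(\cdot,p')$ or $c(x,\cdot)-c(x',\cdot)$ attains its supremum or infimum. It holds, for instance, if $c$ is differentiable on a product of open subsets of $\mathbb R^n$ and the maps $\nabla_xc(x,\cdot)$ and $\nabla_pc(\cdot,p)$ are injective.

**Definition 2.2** A function $\varphi\in\Phi$ is a *proper mixture* of $\varphi_0,\varphi_1\in\Phi$ if
$$\forall x\in X\ \ \exists t\in\,]0,1[\,:\quad \varphi(x)=(1-t)\varphi_0(x)+t\varphi_1(x).$$
The set of proper mixtures is $]\varphi_0,\varphi_1[$, and adding $\varphi_0,\varphi_1$ to it gives $[\varphi_0,\varphi_1]$. A set is *mixture closed* if it contains the proper mixtures of any two of its elements. The smallest such set containing $A$ is $\operatorname{mix}A$. The same definitions apply to $Z$.

One checks directly that $\operatorname{mix}\{\varphi_0,\varphi_1\}=[\varphi_0,\varphi_1]$.

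**Definition 2.3** The *dimension* $\dim\Phi$ is the supremum of those $n$ for which there are $x_0,\dots,x_n\in X$ and $\varphi,\varphi_0,\dots,\varphi_n\in\Phi$ such that $\varphi_i(x_j)=\varphi(x_j)$ exactly when $i\ne j$.

The affine functions on $\mathbb R^n$ have dimension $n$.

For a real vector space $V$, let $\mathbb S(V)$ be the set of open rays from the origin. When only signs or spans matter, we do not distinguish a ray from its vectors. The open segment between two linearly independent rays consists of their positive combinations. A set of rays is *convex* if it contains no two opposite rays and contains the segment between any two of its rays.

Let $K$ be a set which contains an open segment $]u,w[$ for any two of its distinct points. A map $\xi:K\to\mathbb S(V)$ is *straight* if, for $u\neq w$, the rays $\xi(u),\xi(w)$ are linearly independent and $\xi$ maps $]u,w[$ onto the open segment between them. We use two known theorems.

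**Theorem 2.1** ([14]; see also [15]) *Let $G$ be a set with a family of totally ordered subsets, called lines, each order isomorphic to $\mathbb R$. Assume that*

- *two distinct points lie on exactly one line;*
- *if $a,b,c$ are not collinear, $u\in\,]a,b[$ and $v\in\,]c,u[$, then $v\in\,]b,w[$ for some $w\in\,]a,c[$ (Peano's axiom);*
- *$G$ is not generated from three points by repeatedly taking lines.*

*Then there is a straight map of $G$ onto the rays of an algebraically open convex cone in a real vector space.*

**Theorem 2.2** ([16, 17]) *Let a convex set of rays span a space $W$ of dimension at least three. Every straight map from this set to $\mathbb S(W')$ is induced by an injective linear map $W\to W'$.*

Theorem 2.2 is usually stated in finite dimension. The general form follows by applying it to finitely generated subcones and normalizing at one vector. The linear map is unique up to a positive factor, by the following elementary fact.

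**(U)** If every vector of a convex cone is an eigenvector of a linear map, then the map is scalar on the span of the cone.

## 3 The Minimax Property

**Definition 3.1** The class $\Phi$ has the *minimax property* if for all $\varphi_0,\varphi_1\in\Phi$ and $z_0,z_1\in Z$ there are $\bar\varphi\in[\varphi_0,\varphi_1]$ and $\bar z\in[z_0,z_1]$ such that
$$\max\{\varphi_0(\bar z),\varphi_1(\bar z)\}\le\min\{\bar\varphi(z_0),\bar\varphi(z_1)\}.\tag{1}$$

This says that $(\bar z,\bar\varphi)$ is a saddle point of $\varphi(z)$ on $[z_0,z_1]\times[\varphi_0,\varphi_1]$. For affine functions it is von Neumann's theorem for $2\times2$ matrices.

*In the rest of Sect. 3 and in Sect. 4, $\Phi$ is nondegenerate and has the minimax property.*

**Lemma 3.1** *Let $\varphi_0,\varphi_1$ cross. Then they have a common zero in $Z$. If they have opposite signs at $z_0$, then some $\varphi\in\,]\varphi_0,\varphi_1[$ vanishes at $z_0$.*

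**Proof** Let $\varphi_0(z_0)>0>\varphi_1(z_0)$; such a point exists. Choose $z_1$ with $\varphi_1(z_1)>\varphi_0(z_1)$. The function
$$v(t):=\sup_{\varphi\in[\varphi_0,\varphi_1]}\min\{\varphi(z_0),\varphi(z_1)+t\}$$
is continuous, negative near $-\infty$ and positive near $+\infty$. After shifting $z_1$ we have $v(0)=0$. Both sides of (1) then vanish, and so does $\bar\varphi(\bar z)$.

Clearly $\bar z\ne z_0$ and $\bar\varphi\neq\varphi_1$. If $\bar z=z_1$, then $\bar\varphi(z_1)<\varphi_1(z_1)\le0$, which is false. So $\bar z$ is a proper mixture, whence $\bar\varphi(z_0)=\bar\varphi(z_1)=0$. Then $\bar\varphi$ is a proper mixture too, whence $\varphi_0(\bar z)=\varphi_1(\bar z)=0$. $\square$

Our assumptions are preserved if we interchange $\Phi$ and $Z$ and change the sign of $\varphi(z)$. Hence Lemma 3.1 also holds for $Z$. From now on the minimax property enters only through these two statements, which are insensitive to sign. Therefore each result of Sects. 3 and 4 also holds with $\Phi$ and $Z$ interchanged, and with inequalities reversed. We use these variants under the same numbers.

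**Lemma 3.2** *Let $z_0,z_1$ cross, and let $L=L(z_0,z_1)$ be the set of $z\in Z$ which agree with $z_0$ wherever $z_1$ does. Then $L$ can be ordered like a real interval, so that each $\varphi$ is either constant or continuous and strictly monotone on $L$. Distinct $u,w\in L$ cross, $L(u,w)=L$, and $]u,w[$ is the open order interval between them.*

**Proof** Suppose that $w$ crosses $u$, and that $w'$ agrees with $u$ wherever $w$ does. Take $\varphi,\psi\in\Phi_u$ with $\varphi(w)>0>\psi(w)$. They cross by nondegeneracy. So one of their proper mixtures vanishes at $w$, and hence at $w'$. Thus $\operatorname{sign}\varphi(w')=-\operatorname{sign}\psi(w')$. It follows that $\operatorname{sign}(w'-u)=\varepsilon\operatorname{sign}(w-u)$ on $\Phi$, with a constant $\varepsilon\in\{0,\pm1\}$.

For distinct $u,w\in L$, apply this to $(z_0,z_1,w)$ if $u=z_0$. Otherwise apply it to $(z_0,z_1,u)$ and then to $(u,z_0,w)$. We get
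$$\operatorname{sign}(w-u)=\pm\operatorname{sign}(z_1-z_0)\quad\text{on }\Phi.\tag{2}$$
Order $L$ by one function which separates $z_0$ from $z_1$. By (2), every $\varphi$ is constant or strictly monotone on $L$, and the assertions on $u,w$ follow. By Lemma 3.1 each $\varphi(L)$ is an interval, which gives continuity. $\square$

We call these sets *lines*. The next result is an intrinsic version of [3, Lemma 4.1]. We use the connectedness argument of that lemma and Kneser's induction [18].

**Proposition 3.1** *Let $K\subset Z$ be mixture closed and let $A\subset\Phi$ be finite and nonempty. If $\max_{\varphi\in A}\varphi\ge0$ on $K$, then some element of $\operatorname{mix}A$ is nonnegative on $K$.*

**Proof** Let $A=\{\varphi_0,\varphi_1\}$. We may assume that neither function is nonnegative on $K$, so they cross. The sets
$$I_i:=\{\varphi\in[\varphi_0,\varphi_1]:\ \varphi(z)<0\text{ and }\varphi_i(z)<0\text{ for some }z\in K\},\quad i=0,1,$$
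are nonempty and open in the segment. Suppose that $\varphi$ lies in both, with corresponding points $z_0,z_1$. These points cross, and $\varphi_0-\varphi_1$ vanishes at some $z\in\,]z_0,z_1[$. Then $\varphi_0(z)=\varphi_1(z)=\varphi(z)<0$, a contradiction. By connectedness some $\varphi$ lies in neither set, and it is nonnegative on $K$.

For larger $A$ fix $\psi\in A$. By induction, some $\varphi\in\operatorname{mix}(A\setminus\{\psi\})$ is nonnegative on $\{z\in K:\psi(z)<0\}$. Apply the first case to $\varphi,\psi$. $\square$

## 4 Auxiliary Lemmas

For a finite set $S\subset Z_\varphi$, let $\operatorname{cl}S$ be the set of common zeros of $\Phi_S$. Such sets are called *flats*. We have $\operatorname{cl}\emptyset=\emptyset$, $\operatorname{cl}\{u\}=\{u\}$ and $\operatorname{cl}\{u,w\}=L(u,w)$. A flat contains the line through any two of its points.

**Lemma 4.1** *For every finite $S\subset Z_\varphi$ and every $\psi\in\Phi$ there is $\psi'\in\Phi$ with $\operatorname{sign}\psi'=-\operatorname{sign}\psi$ on $S$.*

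**Proof** Let $S_-,S_0,S_+$ be the parts of $S$ on which $\psi$ is negative, zero and positive. Choose a maximal sequence $z_1,\dots,z_m\in S_0$ with $z_i\notin\operatorname{cl}\{z_1,\dots,z_{i-1}\}$. A function vanishing on it vanishes on $S_0$. So we may assume that it exhausts $S_0$, and we argue by induction on $m$.

Let $m=0$. If $S_-$ or $S_+$ is empty, add a constant to $\psi$. Otherwise fix $w\in\operatorname{mix}S_+$. No $u\in\operatorname{mix}S_-$ is nonpositive on $\Phi_w$, because $u$ and $w$ are distinct and coplanar, and therefore cross. By Proposition 3.1 some element of $\Phi_w$ is positive on $S_-$. Subtracting a small constant, we get an element of $K:=\{\chi\in\Phi:\chi>0\text{ on }S_-\}$ which is negative at $w$. As $w$ was arbitrary, Proposition 3.1 gives an element of $K$ which is negative on $S_+$.

Let $m\ge1$. There are $\psi_+,\psi_-$ with the signs of $\psi$ on $S\setminus\{z_m\}$ and the signs $+,-$ at $z_m$. For $m=1$ take $\psi\pm\varepsilon$. For $m\ge2$, the induction hypothesis gives functions which vanish at $z_1,\dots,z_{m-1}$ and have either sign at $z_m$. Take their proper mixtures with $\psi$, close to $\psi$.

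Reversing $\psi_\pm$ by the induction hypothesis, we get $\chi,\chi'$ with the required signs on $S\setminus\{z_m\}$ and $\chi(z_m)>0>\chi'(z_m)$. If they cross, Lemma 3.1 finishes the proof. For $m\ge2$ they cross because they agree at $z_1$. For $m=1$ let $\mu:=\min\chi(S_-)$, with $\min\emptyset=+\infty$. If $\chi(z_1)<\mu$, take $\psi'=\chi-\chi(z_1)$. Otherwise subtract from $\chi$ a constant slightly below $\mu$. This keeps its signs on $S$ and makes it cross $\chi'$. $\square$

**Lemma 4.2** *The operator $\operatorname{cl}$ defines a matroid of rank $\dim\Phi+1$ on each $Z_\varphi$, and dually on each $\Phi_z$. Peano's axiom holds in $Z_\varphi$.*

**Proof** Let $w\in\operatorname{cl}(S\cup\{u\})\setminus\operatorname{cl}S$. We must show that $u\in\operatorname{cl}(S\cup\{w\})$, and may assume $S\ne\emptyset$. Choose $\chi\in\Phi_S$ with $\chi(w)\ne0$; then $\chi(u)\neq0$. Suppose that $\psi\in\Phi_{S\cup\{w\}}$ and $\psi(u)\ne0$. By Lemma 4.1 we may assume $\psi(u)\chi(u)<0$. Some proper mixture of $\psi,\chi$ then vanishes on $S\cup\{u\}$ but not at $w$, a contradiction. This proves the exchange axiom.

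Let $z=z_0,z_1,\dots,z_m$ be independent in $Z_\varphi$, and let $\varphi_i$ vanish at $z_j$ exactly for $j\ne i$. Each term of the sequence $\varphi,\varphi_1,\dots,\varphi_m\in\Phi_z$ lies outside the closure of the preceding ones. So $\operatorname{rank}\Phi_z\ge\operatorname{rank}Z_\varphi$, and equality holds by duality. Shifts preserve ranks, and any $\varphi$ can be shifted into any $\Phi_z$. Hence all these ranks are equal, and by Definition 2.3 they equal $\dim\Phi+1$.

Let $a,b,c,u,v$ be as in Peano's axiom. Then $a,b,v$ are not collinear, so there is $\psi\in\Phi_{b,v}$ with $\psi(a)>0$. We get $\psi(u)>0>\psi(c)$, so $\psi$ vanishes at some $w\in\,]a,c[$. Now $w\in\operatorname{cl}\{a,b,v\}$, while $a\notin\operatorname{cl}\{b,v,w\}$. By exchange, $w\in L(b,v)$. A function $\chi\in\Phi_{c,u}$ with $\chi(a)>0$ satisfies $\chi(b)<0=\chi(v)<\chi(w)$. Hence $v\in\,]b,w[$. $\square$

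**Lemma 4.3** *If $z_1,z_2,z_3\in Z_\varphi$ are not collinear, then $z_1$, $z_2+s$, $z_3+t$ are coplanar for all small $|s|,|t|$.*

**Proof** By Lemma 4.1, elements of $\Phi_{z_1}$ realize the sign patterns $(\pm,0)$ and $(0,\pm)$ at $(z_2,z_3)$. Their proper mixtures realize all four patterns $(\pm,\pm)$, and these persist at $(z_2+s,z_3+t)$. At the shifted points, Lemma 3.1 gives the patterns $(0,\pm)$ and then $(0,0)$. $\square$

**Lemma 4.4** *Let $K\subset Z_\varphi$ be mixture closed, and let $\xi$ be a straight map on $K$ whose image spans $W$. If $\psi$ takes both signs on $K$, then there is a linear functional $\lambda_\psi$ on $W$ with $\operatorname{sign}\lambda_\psi(\xi(z))=\operatorname{sign}\psi(z)$ for $z\in K$. Its kernel is spanned by $\xi(K\cap Z_\psi)$.*

**Proof** Let $C_+,C_0,C_-$ be the cones over the parts of $K$ on which $\psi$ is positive, zero and negative. Since $C_\pm+C_0\subset C_\pm$, the subspace $N:=C_0-C_0$ misses $C_\pm$. By Lemma 3.1, any two vectors from $C_+$ and $C_-$ have a positive combination in $C_0$. So $W/N$ is one-dimensional, and $C_\pm$ project to opposite half-lines. $\square$

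*In the rest of this section $\dim\Phi\ge3$.*

**Lemma 4.5** *Each $Z_\varphi$ admits a straight map. If $\dim\Phi=n<\infty$, the image of any such map is the set of rays of an open convex cone in a space of dimension $n+1$.*

**Proof** Lines may have endpoints, so we first work in relative interiors. For a flat $G$, let $G^\circ$ be the set of $x\in G$ such that every $\psi\in\Phi_x$ either vanishes on $G$ or takes both signs on it. Mixing properly, one after another, all points of a basis of $G$ gives a point of $G^\circ$. Also $]x,y[\,\subset G^\circ$ for $x\in G^\circ$, $y\in G$. Fix a flat $F$ of rank at least four.

*Step 1. If $G'\subset G$ are flats, then $G'\cap G^\circ\subset G'^\circ$.* We may assume that the ranks differ by one. Let $x\in G'\cap G^\circ$, and suppose that $\chi\in\Phi_x$ is, say, nonnegative on $G'$ and positive at $q\in G'$. The set $D:=\{z\in G:\chi(z)<0\}$ is nonempty, is mixture closed and misses $G'$.

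Choose $\psi\in\Phi_{G'}$ positive at a point of $D$. By exchange, $G\cap Z_\psi=G'$, so $\psi>0$ on $D$. Proposition 3.1 gives $\omega\in[\chi,\psi]$ which is nonnegative on $G$. As $\omega(x)=0$, it vanishes on $G$. Evaluation at $q$ forces $\omega=\psi$, a contradiction.

*Step 2. A straight map on $F^\circ$.* By Step 1, a line of $F$ meets $F^\circ$ in an interval without endpoints. No proper subflat of $F$ contains $F^\circ$. So Theorem 2.1 gives a straight map $\xi$ of $F^\circ$ onto the rays of an algebraically open cone in a space $W$.

Call $\psi$ *cutting* if it vanishes at a point of $F^\circ$ but not on all of $F$. By Lemma 4.4 it has a functional $\lambda_\psi$ on $W$. Applying that lemma along a maximal chain of flats through a point of $F^\circ$, we obtain
$$\dim\operatorname{span}\xi(G\cap F^\circ)=\operatorname{rank}G\tag{3}$$
for every flat $G\subset F$ which meets $F^\circ$.

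*Step 3. Extension to $F$.* Let $y\in F\setminus F^\circ$. For $x\in F^\circ$ let $E_x$ be the span of $\xi(L(x,y)\cap F^\circ)$. By (3) these spaces are two-dimensional, any two meet nontrivially, and together they span $W$, whose dimension is at least four. Therefore they contain a common vector $v\ne0$. It is not proportional to any $\xi(x)$: for $x'\in F^\circ\setminus L(x,y)$, some cutting function vanishes on $L(x',y)$ but not at $x$.

For each $x$ choose $u\in\,]x,y[$. Modulo $\xi(x)$, the ray $\xi(u)$ equals $\varepsilon_xv$ with $\varepsilon_x=\pm1$. So $\operatorname{sign}\psi(y)=\varepsilon_x\operatorname{sign}\lambda_\psi(v)$ for cutting $\psi\in\Phi_x$. If $x,x',y$ are not collinear, a function in $\Phi_{x,x'}$ which is nonzero at $y$ shows that $\varepsilon_x=\varepsilon_{x'}$. Hence $\varepsilon_x$ is constant. Let $\xi(y)$ be the ray of $\varepsilon_xv$. Then
$$\operatorname{sign}\lambda_\psi(\xi(y))=\operatorname{sign}\psi(y)\quad\text{for all }y\in F\text{ and all cutting }\psi.\tag{4}$$

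To see that $\xi$ is straight, let $y_0\neq y_1$ in $F$, let $L=L(y_0,y_1)$, and fix $x\in F^\circ\setminus L$. Choose $\psi_i\in\Phi_{x,y_{1-i}}$ with $\psi_i(y_i)>0$. By (4), $\xi(y_0)$ and $\xi(y_1)$ are independent. Two different flats of rank three which contain $L$ and meet $F^\circ$ give two different three-dimensional spaces containing $\xi(L)$. Hence $\xi(L)$ lies in the span of $\xi(y_0),\xi(y_1)$. Formula (4) for $\psi_0,\psi_1$ now shows that $]y_0,y_1[$ is mapped into the segment between these rays.

Conversely, let $\rho$ lie in that segment. By openness there is $p\in F^\circ$ with $\xi(p)$ strictly between $\xi(x)$ and $\rho$. Since $\psi_1(p)>0$, the points $x,p,y_0$ are not collinear. Choose $\psi\in\Phi_{x,p}$ with $\psi(y_0)>0$. Then $\lambda_\psi(\rho)=0$, so $\psi(y_1)<0$. The zero of $\psi$ in $]y_0,y_1[$ is mapped to $\rho$.

*Step 4.* The flats of rank at least four through a fixed point form a directed family covering $Z_\varphi$. By Theorem 2.2 and (U), normalizing at that point, their spaces form a direct system. Its limit carries the required map. If $\dim\Phi<\infty$, then $Z_\varphi$ is a flat, and $Z_\varphi^\circ=Z_\varphi$ by nondegeneracy. The last assertion follows from Step 2 and Theorem 2.2. $\square$

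Let $\operatorname{St}z:=\bigcup_{\varphi\in\Phi_z}Z_\varphi$. This set consists of $z$ and the points which cross $z$. A *chart at $z$* is a map $\xi_z:\operatorname{St}z\to\mathbb S(V_z)$ which is straight on each $Z_\varphi$, $\varphi\in\Phi_z$, and for which the spans $W_\varphi$ of the sets $\xi_z(Z_\varphi)$ are pairwise distinct hyperplanes of $V_z$. From now on, linear isomorphisms which differ by a positive factor are identified.

**Lemma 4.6** *There is a chart at every point. If $\xi_z,\xi_w$ are charts at coplanar points, there is a unique isomorphism $\theta(w,z):V_z\to V_w$ with $\theta(w,z)\xi_z=\xi_w$ on each $Z_\varphi$, $\varphi\in\Phi_{z,w}$. For coplanar $u,w,z$,*
$$\theta(u,w)\theta(w,z)=\theta(u,z).\tag{5}$$

**Proof** All functions below belong to $\Phi_z$. We write $Z_{\chi\psi}$ for $Z_\chi\cap Z_\psi$, and similarly for three indices. By Lemma 4.1, a function $\psi$ either vanishes on such an intersection or takes both signs on it. So, under a straight map on $Z_\chi$, Lemma 4.4 shows that these intersections span the corresponding intersections of the kernels $\ker\lambda_\psi$. In particular, $Z_{\chi\chi'}$ spans at least three dimensions. We need two facts.

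**(R)** *If $Z_{\chi\chi'\psi}\ne Z_{\chi\chi'\psi'}$, then two straight maps $Z_{\chi\chi'}\to\mathbb S(V)$ which agree on both sets are equal. Here $\chi=\chi'$ is allowed.*

Indeed, by Theorem 2.2 they differ by a linear map. By (U) it is scalar on the span of each set. The two scalars agree at $z$, and the two spans add up to the span of $Z_{\chi\chi'}$.

Call straight maps on $Z_\psi$ and $Z_{\psi'}$ *compatible* if they agree on $Z_{\psi\psi'}$.

**(E)** *Let $\chi,\psi,\psi'$ be independent. Let compatible straight maps on $Z_\psi,Z_{\psi'}$ span distinct hyperplanes $W_\psi,W_{\psi'}$ of $V$. Then exactly one straight map on $Z_\chi$ is compatible with both, and it spans a third hyperplane.*

Take any straight map on $Z_\chi$, with span $W$. The sets $Z_{\chi\psi},Z_{\chi\psi'}$ span distinct hyperplanes $B,B'$ of $W$. Theorem 2.2 gives injective linear maps $B\to W_\psi$ and $B'\to W_{\psi'}$. By (U) they agree on $B\cap B'$ after rescaling, so they define a linear map $M:W\to V$.

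The space $M(B)\cap W_{\psi'}$ is the span of $Z_{\chi\psi\psi'}$ in $W_\psi$, that is, $M(B\cap B')$. Hence $M$ is injective and $M(W)\ne W_{\psi'}$. Likewise $M(W)\ne W_\psi$. Since $M(B\cap B')$ has codimension three in $V$ and two in $M(W)$, the latter is a hyperplane. Uniqueness follows from (R).

We also note a consequence of (R). Suppose that straight maps on $Z_\chi,Z_{\chi'}$ are both compatible with given maps on the sets $Z_\psi$, $\psi\in A$, where $A\cup\{\chi,\chi'\}$ has rank at least four. Then they are compatible with each other, because the sets $Z_{\chi\chi'\psi}$ cannot all coincide.

Choose independent $\varphi_1,\dots,\varphi_4$. Take straight maps for $\varphi_1,\varphi_2$, and glue their spans along the span of $Z_{\varphi_1\varphi_2}$ by Theorem 2.2. This gives a space $V_z$ in which they span distinct hyperplanes. Define the maps for $\varphi_3,\varphi_4$ by (E). They are compatible by the consequence of (R). They span distinct hyperplanes by (E) for the triple $\varphi_3,\varphi_1,\varphi_4$.

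For any other $\chi$, choose $i,j,k$ with $\chi,\varphi_i,\varphi_j,\varphi_k$ independent, and define its map from $\varphi_i,\varphi_j$ by (E). The consequence of (R) gives compatibility first with $\varphi_k$, then with the fourth function, and finally with every $\chi'$. If $\chi\ne\chi'$, at least two of the $\varphi_i$ lie off their line, and one of these has $W_{\varphi_i}\ne W_{\chi'}$. By (E), $W_\chi\ne W_{\chi'}$. Thus we have a chart.

Now let $z,w$ be coplanar. As in the proof of Lemma 4.2, $\Phi_{z,w}$ contains three independent functions $\varphi_1,\varphi_2,\varphi_3$. Theorem 2.2 compares the two charts on $Z_{\varphi_1}$ and on $Z_{\varphi_2}$. By (U) the two linear maps glue to a unique isomorphism $\theta(w,z)$. By (R) the identity $\theta(w,z)\xi_z=\xi_w$ extends to $Z_{\varphi_3}$. It then extends to every $Z_\chi$, $\chi\in\Phi_{z,w}$, since the three sets $Z_{\chi\varphi_i}$ cannot coincide.

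Finally, three coplanar points lie on two distinct graphs, because the rank is at least four. Both sides of (5) agree on these graphs, so (5) follows from (U). $\square$

## 5 Main Results

Let $\Phi$ be nondegenerate and of positive dimension. We call $z$ and $\varphi$ *linked* if some $\psi\in\Phi_z$ crosses $\varphi$. Equivalently, some $w\in Z_\varphi$ crosses $z$. Indeed, given $\psi$, take $w\in Z_\varphi$ with $\psi(w)\ne0$ and $\psi(w)\varphi(z)\ge0$; the converse is dual. For fixed $x$ and $\varphi$, the numbers $t$ for which $(x,t)$ is linked with $\varphi$ form an open interval around $-\varphi(x)$.

**Definition 5.1** A *linear model* of $\Phi$ consists of a real vector space $V$ with algebraic dual $V^*$, maps $\xi:Z\to\mathbb S(V)$ and $\eta:\Phi\to\mathbb S(V^*)$, and a homomorphism $t\mapsto T_t$ from $\mathbb R$ to $GL(V)/\mathbb R_{>0}$, such that

- **(L1)** $\xi(z+t)=T_t\xi(z)$ and $\eta(\varphi+t)=\eta(\varphi)\circ T_t$;
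- **(L2)** $\operatorname{sign}\langle\xi(z),\eta(\varphi)\rangle=\operatorname{sign}\varphi(z)$ whenever $z$ and $\varphi$ are linked;
- **(L3)** $\xi$ maps each $Z_\varphi$, and $\eta$ maps each $\Phi_z$, injectively onto a convex set of rays.

Thus $-\varphi(x)$ is the only zero of $t\mapsto\langle T_t\xi(x,0),\eta(\varphi)\rangle$ in the interval just described.

**Theorem 5.1** *Let $X$ be a nonempty set and let $\Phi$ be a nondegenerate class of real-valued functions on $X$, stable by adding constants, with $3\le\dim\Phi\le\infty$. The following conditions are equivalent:*

*(i) $\Phi$ has the minimax property;*

*(ii) for all finite nonempty sets $S\subset Z$ and $A\subset\Phi$,*
$$\max_{\varphi\in\operatorname{mix}A}\ \min_{z\in\operatorname{mix}S}\varphi(z)=\min_{z\in\operatorname{mix}S}\ \max_{\varphi\in\operatorname{mix}A}\varphi(z),$$
*all extrema being attained;*

*(iii) $\Phi$ has a linear model.*

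**Proof** (i) $\Leftrightarrow$ (ii). Condition (i) is a special case of (ii). Assume (i) and put $v:=\inf_{z\in\operatorname{mix}S}\max_{\varphi\in A}\varphi(z)$. By Proposition 3.1 some $\bar\varphi\in\operatorname{mix}A$ is at least $v$ on $\operatorname{mix}S$. Every $\varphi\in\operatorname{mix}A$ satisfies $\min\varphi(S)\le v$. So the same proposition gives $\bar z\in\operatorname{mix}S$ which is at most $v$ on $\operatorname{mix}A$. The inner extrema are attained on $S$ and $A$.

(i) $\Rightarrow$ (iii). *Step 1. The group.* Fix $\varphi_*\in\Phi$, put $Z_*:=Z_{\varphi_*}$, and choose charts $\xi_z$ for $z\in Z_*$. By (5) we may assume that they have a common space $V$ and that $\theta(w,z)=I$ for $w,z\in Z_*$. Define the remaining charts by $\xi_{z+t}(u):=\xi_z(u-t)$. Then $\theta(w+t,z+t)=\theta(w,z)$ for all coplanar $w,z\in Z$.

For distinct $w,z\in Z_*$, the set $J_{wz}$ of those $t$ for which $z+t$ crosses $w$ is an open interval containing $0$. On it define
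$$T^{wz}_t:=\theta(w,z+t).$$
If $u,w,z\in Z_*$ are not collinear, then $u$, $w+s$, $z+s+t$ are coplanar for small $s,t$ by Lemma 4.3. So (5) becomes the Pexider equation
$$T^{uw}_sT^{wz}_t=T^{uz}_{s+t}.\tag{6}$$
Taking $s=0$ or $t=0$, and permuting the points, we see that the six maps attached to this triple have the same germ at $0$. Any two pairs of distinct points of $Z_*$ are joined by a chain of noncollinear triples. Hence all $T^{wz}$ have one germ $T$. By (6) it is a local homomorphism. The formula $T_t:=(T_{t/m})^m$, for large $m$, extends it to a homomorphism on $\mathbb R$.

*Step 2. The map $\xi$.* We claim that $T^{wz}_t=T_t$ on all of $J_{wz}$. Fix $t\in J_{wz}$ and $\varphi\in\Phi_{w,z+t}$. The set $Z_\varphi\cap Z_*$ spans at least three dimensions in the chart at $w$. So it contains a point $u\notin L(w,z+t)$. For small $s$, Lemma 4.3 and (5) give
$$T^{wz}_{t+s}=\theta(w,u+s)\,\theta(u+s,z+t+s)=T_s\,\theta(u,z+t).$$
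Comparison with $s=0$ yields $T^{wz}_{t+s}=T_sT^{wz}_t$. Thus $T_{-t}T^{wz}_t$ is locally constant on $J_{wz}$, which proves the claim.

Define $\xi(z+t):=T_t\xi_z(z)$ for $z\in Z_*$ and $t\in\mathbb R$. This map satisfies the first part of (L1). For $t\in J_{wz}$ we have $\xi_w(z+t)=T^{wz}_t\xi_z(z)=\xi(z+t)$. So $\xi$ restricts to a chart at each $w\in Z_*$, and by equivariance at each point of $Z$. In particular, $\xi$ satisfies (L3). Each $\xi(Z_\varphi)$ spans a hyperplane $W_\varphi$, and crossing functions have distinct hyperplanes.

*Step 3. The map $\eta$.* Fix $\varphi$ and a functional $\lambda$ with kernel $W_\varphi$. If $\psi$ crosses $\varphi$, Lemma 4.4 gives $\sigma(\psi)=\pm1$ such that $\operatorname{sign}\lambda(\xi(z))=\sigma(\psi)\operatorname{sign}\varphi(z)$ on $Z_\psi$.

If $\varphi,\psi,\psi'$ are independent in some $\Phi_w$, then $\psi,\psi'$ have a common zero outside $Z_\varphi$, so $\sigma(\psi)=\sigma(\psi')$. Passing through a third function if necessary, we see that $\sigma$ is constant on $\Phi_w\setminus\{\varphi\}$ for each $w\in Z_\varphi$. Any two of these sets meet, so $\sigma$ is constant. Let $\eta(\varphi)$ be the ray of $\sigma\lambda$. It is the unique ray satisfying (L2), and the second part of (L1) follows.

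It remains to show that $\eta$ is straight on $\Phi_z$. For distinct $\varphi_0,\varphi_1\in\Phi_z$, the functionals $\eta_i:=\eta(\varphi_i)$ are independent. If $\varphi\in\,]\varphi_0,\varphi_1[$, then $\eta(\varphi)$ vanishes on $W_{\varphi_0}\cap W_{\varphi_1}$, so it is a combination of $\eta_0,\eta_1$. Testing on $Z_{\varphi_0}$ and $Z_{\varphi_1}$ shows that the coefficients are positive.

Conversely, let $\alpha,\beta>0$, and take $\chi\in\Phi_z$ off the line of $\varphi_0,\varphi_1$. By Lemma 4.1 the pair $(\varphi_0,\varphi_1)$ has all the sign patterns $(\pm,0)$, $(0,\pm)$ on $Z_\chi$. So $(\eta_0,\eta_1)$ maps the cone over $\xi(Z_\chi)$ onto $\mathbb R^2$. Choose $w\in Z_\chi$ corresponding to $(\beta,-\alpha)$. The proper mixture of $\varphi_0,\varphi_1$ which vanishes at $w$ is mapped to $\alpha\eta_0+\beta\eta_1$.

(iii) $\Rightarrow$ (i). Let $\varphi_0,\varphi_1$ cross. All points of $Z_{\varphi_0}$ are linked with $\varphi_1$, so (L2) and (L3) give a common zero $w$. Fix vectors $\eta_i$ on the rays $\eta(\varphi_i)$. For $\tau\in[0,1]$ let $\varphi_\tau\in\Phi_w$ correspond to $\eta_\tau:=(1-\tau)\eta_0+\tau\eta_1$. These functions cross pairwise.

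Let $\tau'<\tau<\tau''$. By (L2), $\operatorname{sign}\varphi_{\tau'}=-\operatorname{sign}\varphi_{\tau''}$ on $Z_{\varphi_\tau}$. This means that $\varphi_\tau\in\,]\varphi_{\tau'},\varphi_{\tau''}[$. So $\tau\mapsto\varphi_\tau(z)$ is monotone for each $z$.

If it had a jump, then after shifting $z$ it would take both signs and never vanish. Then $w$ would cross $z$, so $z$ would be linked with every $\varphi_\tau$. By (L2) the affine function $\tau\mapsto\langle\xi(z),\eta_\tau\rangle$ would change sign without vanishing, which is impossible. Thus crossing functions are joined by a pointwise continuous path of mixtures. The same argument applies to $Z$.

Consider a matrix $(\varphi_i(z_j))_{i,j=0,1}$. If it has a pure saddle point, (1) holds. Otherwise, after relabelling, both diagonal entries exceed both other entries, and both pairs cross. The intermediate value theorem gives mixtures with $\bar\varphi(z_0)=\bar\varphi(z_1)$ and $\varphi_0(\bar z)=\varphi_1(\bar z)$. Both values equal $\bar\varphi(\bar z)$, which proves (1). $\square$

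**Theorem 5.2** *Let $\Phi$ be nondegenerate, with the minimax property and finite dimension $n\ge3$, and let $\varphi_*\in\Phi$. There exist open convex sets $U,P\subset\mathbb R^n$, a surjection $\pi:X\to U$ and a real-analytic function $c:U\times P\to\mathbb R$ such that*
$$\Phi=\{\varphi_*+c(\pi(\cdot),p)+s:\ p\in P,\ s\in\mathbb R\}.$$
*Moreover, there are injective affine maps $\hat\xi,\hat\eta:\mathbb R^n\to\mathbb R^{n+2}$ and a real matrix $B$ of order $n+2$ such that $c(u,p)$ is a simple zero of*
$$t\mapsto\langle e^{-tB}\hat\xi(u),\hat\eta(p)\rangle.\tag{7}$$

**Proof** Take the model constructed above. By Lemma 4.5, $\dim V=n+2$, and the cones over $\xi(Z_\varphi)$ and $\eta(\Phi_z)$ are open in $W_\varphi$ and $\xi(z)^\perp$, respectively. Normalize $|\det T_t|=1$, so that $T$ is a homomorphism into $GL(V)$.

Let $R$ be a limit point of $T_t/\|T_t\|$ as $t\to0$. Being linked persists under small shifts. So, for linked $z,\varphi$ with $\varphi(z)\neq0$, condition (L2) gives
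$$\varphi(z)\langle R\xi(z),\eta(\varphi)\rangle\ge0.\tag{8}$$
Every $\varphi\in\Phi_z$ is interior to a line on which the value at $z$ is strictly monotone. The other members of this line cross $\varphi$, so they are linked with $z$. Passing to the limit in (8) from both sides, we get $\langle R\xi(z),\eta(\varphi)\rangle=0$.

Hence every $\xi(z)$ is an eigenvector of $R$. By (U), $R$ is scalar on each $W_\varphi$, and thus on $V$. By (8), $R=I$. Taking determinants gives $\|T_t\|\to1$. So $T$ is continuous, and $T_t=e^{tB}$ for some $B$.

For $\varphi\in\Phi_z$, the function $g(t):=\langle e^{tB}\xi(z),\eta(\varphi)\rangle$ has the sign of $t$ near $0$. So $g'(0)\ge0$. If $g'(0)=0$ for one $\varphi\in\Phi_z$, then this holds for all of them, by openness. Then $\xi(z)$ is an eigenvector of $B$ and $g\equiv0$, a contradiction. So $g'(0)>0$.

Fix $z_*\in Z_{\varphi_*}$. Let $\hat\xi(U)$ and $\hat\eta(P)$ be affine cross-sections of the open cones over $\xi(Z_{\varphi_*})$ and $\eta(\Phi_{z_*})$. Write $z_u$ and $\varphi_p$ for the corresponding elements. Define $\pi$ by $z_{\pi(x)}=(x,-\varphi_*(x))$, and put $c(u,p):=\varphi_p(z_u)$. This gives the representation of $\Phi$, and $c(u,p)$ is a simple zero of (7).

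By Lemma 4.4 and nondegeneracy, the strict sublevel and superlevel sets of $c$ in each variable are open. So $c$ is separately continuous. Near any point, the implicit function theorem gives an analytic branch of simple zeros of (7). By local uniqueness and connectedness, first in $u$ and then in $p$, the function $c$ coincides with this branch. $\square$

## 6 Examples

**Example 6.1** For the affine functions on a vector space $E$, take $V=E\times\mathbb R^2$, $\xi(x,r)=(x,r,1)$ and $T_t(x,r,h)=(x,r+th,h)$. Ordinary convexity thus corresponds to a group of shears.

**Example 6.2** Let $\Omega$ be the disjoint union of nonempty compact metric spaces $\Omega_-,\Omega_+$, with a finite Borel measure $\mu$ of full support. Let $\ell\in C(\Omega)$ satisfy $\max_{\Omega_-}\ell<\min_{\Omega_+}\ell$. Let $X=P$ be the set of strictly positive continuous functions on $\Omega$. Define $c=c(x,p)$ as the unique solution of
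$$\int_{\Omega_+}e^{-c\ell}xp\,d\mu=\int_{\Omega_-}e^{-c\ell}xp\,d\mu ,$$
and let $\Phi=\{c(\cdot,p)+s\}$. In financial terms, $c$ is an internal rate of return.

Put $V=C(\Omega)$, $T_tv=e^{t\ell}v$ and $\xi(x,r)=e^{r\ell}x$. Let $\eta(c(\cdot,p)+s)$ be integration against $\pm e^{s\ell}p$ on $\Omega_\pm$. Then the identity in (L2) holds for all pairs. Both cones are open, and each $\xi(Z_\varphi)$ and $\eta(\Phi_z)$ is a hyperplane section of one of them. So $\Phi$ is nondegenerate and has a linear model. Its dimension is $|\Omega|-2$, possibly infinite. It has the minimax property, since the implication (iii) $\Rightarrow$ (i) does not need $\dim\Phi\ge3$.

If $\Omega_-$ is a point, $\Omega_+$ is finite and $\ell$ is its indicator, we recover, up to separable terms and a change of variables, the logarithmic cost of Pal and Wong [19].

**Example 6.3** Theorem 5.1 fails in dimension one. Let $c$ be smooth on $\mathbb R^2$ with $c_{xp}>0$, and let $\Phi=\{c(\cdot,p)+s\}$. This class is nondegenerate. Crossing elements are joined by continuous paths of mixtures, obtained by varying $p$ (or $x$) while keeping a common zero. So the last paragraph of the proof of Theorem 5.1 gives the minimax property.

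Start with $c=xp$ and a generic Desargues configuration. Add to $c$ a small bump near the pair $(x,p)$ of one of the thirty incidences. Exactly this incidence is destroyed, and all pairs remain linked. By the proof of (iii) $\Rightarrow$ (i), a linear model would map each graph into a projective line. By (L2) it would preserve both incidence and non-incidence. Desargues' theorem would then restore the missing incidence, so no model exists.

## 7 Minimax Theorems for $\Phi$-convex–$\Psi$-concave Functions

For nondegenerate classes with the minimax property, abstract convexity can be used in both variables. Subtracting one fixed member from all members of a class changes none of the properties above. So it is only a normalization to assume that the class contains $0$.

**Theorem 7.1** *Let $\Phi$ on $X$ and $\Psi$ on $Y$ be nondegenerate classes of any dimension, with the minimax property and containing $0$. Let $a:X\times Y\to\overline{\mathbb R}$ be such that, for all $\alpha\in\mathbb R$,*

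- *each set $[a(\cdot,y)\le\alpha]$ is an intersection of sets $[\varphi\le0]$, $\varphi\in\Phi$;*
- *each set $[a(x,\cdot)\ge\alpha]$ is an intersection of sets $[\psi\ge0]$, $\psi\in\Psi$.*

*The following conditions are equivalent:*

*(i) for every real $\alpha<\inf_x\sup_ya(x,y)$, finitely many of the sets $[a(\cdot,y)<\alpha]$ have empty intersection;*

*(ii) $\sup_y\inf_xa(x,y)=\inf_x\sup_ya(x,y)$.*

The assumptions on $a$ hold if each $a(\cdot,y)$ is a supremum of members of $\Phi$ and each $a(x,\cdot)$ is an infimum of members of $\Psi$. Condition (i) holds if the sets $[a(\cdot,y)\le\alpha]$ are closed and compact in some topology.

**Proof** If (ii) holds, one set suffices in (i). For the converse we use the standard connectedness argument [7, 20]. The function $a$ respects the identifications of Sect. 2, so we may replace $X$ and $Y$ by the graphs of the zero functions. By Lemma 3.2, any two points are joined by a connected segment. The level sets in the statement are mixture closed, and they are closed on segments.

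Suppose that $\sup_y\inf_xa<\alpha<\inf_x\sup_ya$. Call a mixture closed set $K\subset X$ *good* if all the sets $C(y):=K\cap[a(\cdot,y)<\alpha]$ are nonempty. Then $X$ is good. We show that, for good $K$, any two sets $C(y_0),C(y_1)$ meet. Then each $C(y_0)$ is good, and induction contradicts (i).

Suppose that they are disjoint. For $y\in[y_0,y_1]$ we have $C(y)\subset C(y_0)\cup C(y_1)$. The two sets of those $y$ for which $C(y)$ meets $C(y_i)$ are nonempty, are open, and cover the segment. So there are $y$ and $x_i\in C(y)\cap C(y_i)$, $i=0,1$. Choose a real $\beta<\alpha$ above all the values $a(x_i,y)$ and $a(x_i,y_i)$. Then $[x_0,x_1]$ is covered by its nonempty closed subsets on which $a(\cdot,y_i)\le\beta$. These subsets are disjoint, a contradiction. $\square$

## 8 Conclusions

For nondegenerate classes of dimension at least three, the minimax theorem for $2\times2$ games forces a linear structure on a set which initially has none. The freedom left to abstract convexity is the choice of a one-parameter projective group and of suitably convex domains. Example 6.2 shows that this freedom is realized in infinite dimension as well. Dimension two, and classes whose members may touch, are not settled here.
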